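# The Cost of Not Knowing Whether the Adversary Sees the Action in Distributionally Robust Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributionally robust stochastic control, the adversary who perturbs the environment input may or may not observe the controller's current action. The two models have different optimal policies, and their values can differ in proportion to the effective horizon $\beta$. We ask how much a controller must lose when it is not told which model is correct.

For mixing systems with a compact state space and finitely many actions, the answer comes from a Bellman equation in which the adversary pays a price $c$ per nat of mutual information between action and input. Let $g_c$ be its long-run value. Up to a factor of three and an additive constant, the least total loss is a truncated integral of $\log(1/(g_c-g_0))$ over $c$. Its ratio to $\log\beta$ converges to the largest price at which $g_c=g_0$.

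For finite models with regular ambiguity sets, which include all Wasserstein balls, the loss is $O(1)$, $\Theta(\log\log\beta)$ or $\Theta(\log\beta)$, and we characterize each case. With a continuum of states, every order $(\log\beta)^\tau$ with $0<\tau<1$ also occurs. Under $f_k$-divergence ambiguity, an accessible state at which the optimal action switches makes the loss bounded.

## 1 Introduction

Many control problems in operations have the form
$$X_{t+1}=f(X_t,A_t,W_t),\tag{1.1}$$
where $f$ is known and the law of the input $W_t$ is uncertain. Wang, Meng, Si, Blanchet and Zhou [1] let an adversary choose this law from an ambiguity set in every period. They distinguish two adversaries. A *current-action-aware* (CAA) adversary chooses after seeing $A_t$. A *current-action-unaware* (CAU) adversary sees only the past, so the controller can hedge against it by randomizing. They derive a Bellman equation for each model and advise the modeler to choose between them according to the application.

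That choice can be difficult. A trader may not know whether her orders are being anticipated, and a retailer may not know whether a competitor learns of a promotion in time to respond. Either mistake can cost a fixed amount per period, hence an amount of order $\beta=(1-\alpha)^{-1}$ under the discount factor $\alpha$. We therefore ask:

> Can one policy earn nearly the CAU value against every unaware adversary and nearly the CAA value against every aware adversary? What is the least total shortfall $\rho(\beta)$?

Both hypotheses contain adaptive opponents. An aware adversary can behave innocently until it is trusted. An unaware adversary can try to look aware, so that the controller gives up a profitable hedge. Moreover, the controller learns nothing unless it randomizes, which may be costly if it is being watched.

We answer the question by making the adversary pay $c\,I(A_t;W_t)$ for its use of the current action, where $I$ is mutual information given the past. The long-run value $g_c$ of this game rises from the CAA gain $g_0$ to the CAU gain $g_\infty$. Put $\Delta=g_\infty-g_0$. If $\Delta=0$, the CAA policy already has bounded shortfall. If $\Delta>0$, define
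$$J(\beta)=\int_0^\infty\min\Big\{\log\beta,\ \log_+\frac{\Delta}{4(g_c-g_0)}\Big\}\,dc,\qquad c^*=\max\{c:g_c=g_0\}.\tag{1.2}$$
Table 1 summarizes the results.

**Table 1.** The adaptation cost when $\Delta>0$. Disguises are defined in Section 6.1.

| Model | Condition | $\rho(\beta)$ |
|---|---|---|
| General | None | Between $J(\beta)-O(1)$ and $3J(\beta)+O(1)$ |
| General | None | $(c^*+o(1))\log\beta$ |
| Finite, regular | No disguise | $O(1)$ |
| Finite, regular | A disguise, but no dominated one | $\Theta(\log\log\beta)$ |
| Finite, regular | A dominated disguise | $\Theta(\log\beta)$ |
| Lipschitz, $f_k$-ball | Accessible switching state | $O(1)$ |

All the upper bounds are attained while losing only $O(1)$ against unaware adversaries. We also determine the first-order trade-off between the two shortfalls.

### 1.1 Literature Review

The CAA and CAU models are related to SA-rectangular and S-rectangular robust Markov decision processes [2–5]. In that literature, as in [1], the adversary's information is part of the problem data. We know of no earlier study of adaptation to it.

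The closest work concerns other kinds of adaptation. Lim, Xu and Mannor [6] learn which transitions of a robust MDP are adversarial and which are stochastic, with regret bounds that grow as a power of time. Wang and Si [7] use sequential tests to stay within a constant of the robust average-reward benchmark of a non-rectangular MDP. Safe opponent exploitation [8] keeps a max-min guarantee while profiting from weak opponents. Even-Dar et al. [9] and Müller et al. [10] combine constant regret to one strategy with regret of order $\sqrt T$, up to logarithms, to all others. Our two benchmarks are instead the max-min values of two information structures.

The problem can also be viewed as a repeated game with incomplete information [11], in which the hidden type determines the order of moves. Bounded, logarithmic and polynomial error terms are known when the type determines the payoffs [12, 13]. Games with a known leakage technology are studied in [14]. Private randomization is used to detect attackers in dynamic watermarking [15].

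Several of our tools are borrowed. Pricing mutual information comes from rational inattention [16]. We use the variational formula for mutual information of Barber and Agakov [17], and our test statistic is an e-variable of the kind used for model-X independence testing [18, 19]. The constant $c^*$ plays the role of the Lai–Robbins and Graves–Lai constants [20, 21], and our lower bound refines their change-of-measure idea so that it remains informative when $c^*=0$.

### Organization of the Paper

Section 2 states the problem, and Section 3 introduces the priced Bellman equation. Sections 4 and 5 give the upper and lower bounds. Section 6 identifies the growth regimes and gives examples. The proofs are in the appendices.

## 2 Robust Control with an Unknown Adversary Model

### 2.1 Policies and Values

Write $\psi[G]=\int G\,d\psi$ and $\mathrm{sp}(h)=\max h-\min h$. Total variation distance is normalized to lie in $[0,1]$.

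**Assumption 1.** The state space $\mathbb X$ and input space $\mathbb W$ are compact metric spaces, and the action space $\mathbb A$ is finite. The transition function $f$ and the reward $r:\mathbb X\times\mathbb A\times\mathbb W\to[0,1]$ are continuous. The ambiguity set $\mathcal P$ is a nonempty, convex, weakly compact set of probability measures on $\mathbb W$.

This covers both families considered in [1]: Wasserstein balls with a continuous cost, and the $f_k$-divergence balls
$$\Big\{\psi\ll\mu_0:\ \mu_0\big[f_k(d\psi/d\mu_0)\big]\le\delta\Big\},\qquad f_k(t)=\frac{t^k-kt+k-1}{k(k-1)},\quad k>1,\ \delta>0.$$
The controller knows $f$, $r$ and $\mathcal P$. Each input is observed at the end of its period, so the history is $H_t=(X_0,A_0,W_0,\dots,X_t)$. In the formulation of [1], this amounts to appending the last input to the state.

A policy $\pi$ draws $A_t$ from a Borel kernel $\pi_t(\cdot\mid H_t)$. A CAA adversary $\gamma\in\Gamma$ draws $W_t$ from a Borel kernel $\gamma_t(\cdot\mid H_t,A_t)\in\mathcal P$. The CAU class $\overline\Gamma\subset\Gamma$ consists of the adversaries whose kernels do not depend on $A_t$.

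Fix an initial state and write $r_t=r(X_t,A_t,W_t)$. Set
$$v(\pi,\gamma)=E^{\pi,\gamma}\sum_{t\ge0}\alpha^tr_t,\qquad u^*=\sup_\pi\inf_{\gamma\in\Gamma}v(\pi,\gamma),\qquad \bar u^*=\sup_\pi\inf_{\gamma\in\overline\Gamma}v(\pi,\gamma).$$

### 2.2 The Adaptation Cost

**Definition 1.** The two *shortfalls* of $\pi$ are
$$R(\pi)=u^*-\inf_{\gamma\in\Gamma}v(\pi,\gamma),\qquad \overline R(\pi)=\bar u^*-\inf_{\gamma\in\overline\Gamma}v(\pi,\gamma).$$
The *adaptation cost* is $\rho(\beta)=\inf_\pi\{R(\pi)+\overline R(\pi)\}$.

If an irreversible decision must be made at the outset, $\rho$ can be linear in $\beta$; see Example 1. We exclude this as follows.

**Assumption 2.** There are $m\ge1$ and $\kappa\in(0,1]$ such that, for any two initial states and any two pairs $(\pi,\gamma)$, the resulting laws of $X_m$ are within total variation distance $1-\kappa$.

For instance, this holds with $m=1$ if some set of inputs has probability at least $\kappa$ under every $\psi\in\mathcal P$ and always sends the system to one fixed state. Demands that empty a capacitated inventory are an example.

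Assumptions 1 and 2 are in force throughout. The letter $C$ denotes constants that may depend on the model, but not on $\beta$, the initial state or the policies. Asymptotic statements refer to a fixed model as $\beta\to\infty$.

## 3 A Priced Adversary and Dynamic Programming

### 3.1 The Priced Bellman Equation

For continuous functions $G=(G_a)_{a\in\mathbb A}$ on $\mathbb W$ and $0<c<\infty$, define
$$V_c(G)=\inf_{\nu\in\mathcal P,\ (\psi_a)\in\mathcal P^{\mathbb A}}\ \max_a\big\{\psi_a[G_a]+c\,\mathrm{KL}(\psi_a\|\nu)\big\}.\tag{3.1}$$
The adversary announces a law $\nu$, uses $\psi_a$ against action $a$, and pays for the discrepancy. At the endpoints, put
$$V_0(G)=\max_a\min_{\psi\in\mathcal P}\psi[G_a],\qquad V_\infty(G)=\min_{\nu\in\mathcal P}\max_a\nu[G_a]=\max_\phi\min_{\nu\in\mathcal P}\sum_a\phi(a)\nu[G_a],$$
where $\phi$ ranges over distributions on $\mathbb A$. These are the one-period CAA and CAU values. Appendix A.2 shows that, for $0<c<\infty$,
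$$V_c(G)=\sup_\phi\inf_{(\psi_a)}\big\{E\,G_A(W)+c\,I(A;W)\big\},\qquad A\sim\phi,\quad W\mid A\sim\psi_A.\tag{3.2}$$

**Definition 2.** For $c\in[0,\infty]$, the *priced Bellman operator* is
$$\mathcal T_ch(x)=V_c\big(r(x,\cdot,\cdot)+h(f(x,\cdot,\cdot))\big).$$

Put $S=m/\kappa$ and $D=S+1$.

**Proposition 1.** For every $c\in[0,\infty]$ there is a unique pair $(g_c,h_c)\in\mathbb R\times C(\mathbb X)$ with $\mathcal T_ch_c=g_c+h_c$ and $\min h_c=0$. Moreover:

1. $0\le g_c\le1$ and $0\le h_c\le S$.
2. For $c\le c'<\infty$, we have $0\le g_{c'}-g_c\le(c'-c)\log|\mathbb A|$ and $\|h_{c'}-h_c\|_\infty\le S(c'-c)\log|\mathbb A|$.
3. $0\le g_\infty-g_c\le D^2/(8c)$ for $c>0$.
4. $|u^*-\beta g_0|\le S$ and $|\bar u^*-\beta g_\infty|\le S$.

If $\Delta=0$, part 4 gives $\rho\le2S$. Unless stated otherwise, we now assume $\Delta>0$. Put $\eta=\Delta/4$ and, for $s,L\ge0$,
$$\mathsf c(s)=\min\{c:g_c-g_0\ge\eta e^{-s}\},\qquad \bar c=\mathsf c(0),\qquad \Lambda(L)=\int_0^L\mathsf c(s)\,ds.$$
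By Proposition 1, $\mathsf c$ is positive, finite and nonincreasing, and $g_{\mathsf c(s)}=g_0+\eta e^{-s}$. Also $\mathsf c(s)\to c^*$ as $s\to\infty$. Since $\mathsf c(s)>c$ exactly when $s<\log(\eta/(g_c-g_0))$, Fubini's theorem gives
$$J(\beta)=\Lambda(\log\beta),\qquad\text{and hence}\qquad J(\beta)/\log\beta\to c^*.\tag{3.3}$$

### 3.2 The Dual Form Is a Test

Write $G^c_{x,a}(w)=r(x,a,w)+h_c(f(x,a,w))\in[0,D]$. An action is *greedy* at $x$ if it attains the maximum in $V_0(G^0_x)$.

**Lemma 1.** Let $0<c<\infty$ and $0<s\le1/2$. There are a Borel decision rule $\phi(a\mid x)$ and a Borel function $Q(x,a,w)\in[s,|\mathbb A|/s]$ such that, for all $x$ and $w$,
$$\sum_a\phi(a\mid x)Q(x,a,w)=1,\tag{3.4}$$
$$\sum_a\phi(a\mid x)\min_{\psi\in\mathcal P}\psi\big[G^c_{x,a}+c\log Q(x,a,\cdot)\big]\ge g_c+h_c(x)-s(4D+2c).\tag{3.5}$$

One can read $Q$ as the payoff of a bet on the controller's own action, placed by someone who sees only the state and the input. By (3.4), the bet is fair against every unaware adversary. By (3.5), an aware adversary who holds the average reward below $g_c$ makes the bet profitable. It gives up one nat of evidence for every $c$ units of damage.

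## 4 Adapting to Awareness: Upper Bounds

Fix $\theta\in(0,1)$ and $b\in[1,\beta]$, and let $L=\log(\beta/b)$. For $j=0,1,\dots$, put
$$c_j=\mathsf c(\theta j),\qquad \eta_j=\tfrac12\eta e^{-\theta j},\qquad s_j=\frac{\eta_j}{4D+2\bar c}.$$
Let $(\phi_j,Q_j)$ be given by Lemma 1 for $(c_j,s_j)$. Let $\phi_\infty$ be a Borel rule that attains $V_\infty(G_x^\infty)$ to within $\Delta/(2\beta)$ at every state. Finally, set
$$K_0=D^2/\Delta,\qquad S_1=2S+S\bar c\log|\mathbb A|,\qquad K=K_0+D+S_1.$$

The policy runs in cycles, each consisting of a trust phase followed by a test phase. It records a *charge* $y_t$ in each period.

**Algorithm 1.**

1. *Trust.* Play $\phi_\infty$ and record $y_t=g_0-r_t+h_\infty(X_t)-h_\infty(X_{t+1})$. When the charges of this phase sum to at least $K_0$, go to step 2.
2. *Test.* Set $\ell=M=0$. In each period:
   - Let $j=\lfloor M\rfloor$, play $\phi_j$, and observe $Q=Q_j(X_t,A_t,W_t)$.
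   - Record $y_t=c_j\log Q-\eta_j$. Update $\ell\leftarrow\ell+\log Q$ and $M\leftarrow\max\{M,\ell\}$.
   - If $M>L$, go to step 3. Otherwise, if the charges of this phase sum to at most $-K$, start a new cycle.
3. *Protect.* Play a greedy action forever, and record $y_t=0$.

As evidence accumulates, the test moves to lower prices. These buy evidence more cheaply, but take longer to clear an unaware adversary. The delay is affordable because such an adversary reaches level $j$ with probability at most $e^{-j}$.

**Theorem 1 (Upper bound).** For every $\theta\in(0,1)$ there is a constant $C_\theta$ such that, for all $1\le b\le\beta$, Algorithm 1 satisfies
$$\overline R\le b+C_\theta,\qquad R\le\frac{1+\theta}{\theta}\,J\big((\beta/b)^\theta\big)+C_\theta.$$

## 5 Adapting to Awareness: Lower Bounds

The next bound holds in every model.

**Theorem 2 (Lower bound).** There is a constant $C$ such that, for all $1\le b\le\beta$ and every policy $\pi$,
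$$R(\pi)+\frac{\overline R(\pi)}b\ \ge\ J(\beta)-J(b)-C.$$

In the proof, an aware adversary plays the priced game and lowers its price as it is found out. An unaware adversary imitates it, but gives up at a random time. That time is chosen to keep the relevant likelihood ratio at most one, which makes the total cost of imperfect imitation bounded.

**Corollary 1.** The following statements hold.

1. $J(\beta)-C\le\rho(\beta)\le3J(\beta)+C$.
2. $\rho(\beta)/\log\beta\to c^*$.
3. $\rho$ is bounded if and only if $\int_0^1\log\frac1{g_c-g_0}\,dc<\infty$.
4. For $0<\tau<1$,
$$\inf\{R(\pi):\overline R(\pi)\le\beta^\tau\}=\big((1-\tau)c^*+o(1)\big)\log\beta.$$

*Proof.* For part 1, take $b=1$ and $\theta=1/2$. For part 2, use (3.3) with $b=1$, and let $\theta\downarrow0$ after $\beta\to\infty$. Part 3 follows from part 1 by monotone convergence. For part 4, take $b=\beta^\tau$ in Theorem 2 and $b=\beta^\tau/2$ in Theorem 1, and argue as in part 2. ∎

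*Remark.* When $c^*=0$ and $\rho$ is unbounded, these results determine its order but not its leading constant.

## 6 Growth Regimes

### 6.1 Finite Models

Let $\mathbb X$ and $\mathbb W$ be finite. For $E\subset\mathbb W$, put $\mathcal P_E=\{\psi\in\mathcal P:\psi(E)=0\}$. Call $\mathcal P$ *regular* if it is semialgebraic and, whenever $\mathcal P_E\ne\varnothing$,
$$\operatorname{dist}(\psi,\mathcal P_E)\le C\psi(E)\qquad\text{for all }\psi\in\mathcal P.\tag{6.1}$$
Every polytope is regular, and hence so is every Wasserstein ball on $\mathbb W$. An $f_k$-ball with rational $k$ is regular for all but finitely many radii. Appendix D.1 verifies these facts.

**Definition 3.** A *disguise* consists of $h:\mathbb X\to\mathbb R$ and laws $\nu_x,\psi_{x,a}\in\mathcal P$ such that every slack
$$\sigma(x,a)=g_0+h(x)-\psi_{x,a}\big[r(x,a,\cdot)+h(f(x,a,\cdot))\big]$$
is nonnegative, and $\psi_{x,a}=\nu_x$ whenever $\sigma(x,a)=0$. It is *dominated* if $\psi_{x,a}\ll\nu_x$ for all $x$ and $a$.

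A disguised adversary holds the controller to the CAA gain and reveals itself only against actions that lose money. If the disguise is dominated, it never produces an input that would be impossible under $\nu_x$.

**Theorem 3 (Trichotomy).** Let the model be finite, with $\mathcal P$ regular and $\Delta>0$.

1. If there is no disguise, then $\rho(\beta)=O(1)$.
2. If there is a disguise but no dominated disguise, then $\rho(\beta)=\Theta(\log\log\beta)$.
3. If there is a dominated disguise, then $c^*>0$ and $\rho(\beta)\sim c^*\log\beta$.

*Remark.* Suppose each state has a unique greedy action. Take $h=h_0$, let each $\psi_{x,a}$ be a worst-case law, and let $\nu_x$ be the one for the greedy action. This is a disguise, so the cost is unbounded. For an $f_k$-ball of small enough radius, all laws in $\mathcal P$ have the same support, and case 3 applies.

### 6.2 Continuous State Spaces

Ties cannot be dismissed as exceptional in a connected state space: unless one action is greedy everywhere, some state has two greedy actions. Near such a state, randomization is almost free. The adversary may try to steer away from it, so the conclusion requires an accessibility condition.

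Let $\mathcal P$ be an $f_k$-ball. Put $k'=k/(k-1)$ and $\chi=(1+k(k-1)\delta)^{1/k}>1$. For bounded $G$, Lemma 1 of [22] gives
$$\inf_{\psi\in\mathcal P}\psi[G]=\max_{\lambda\in\mathbb R}\big\{\lambda-\chi\|(\lambda-G)_+\|_{L^{k'}(\mu_0)}\big\}.\tag{6.2}$$

For $\zeta>0$, write $x\to_\zeta y$ if $y=f(x,a,w)$ for a greedy action $a$ and an input $w$ with $G^0_{x,a}(w)\le\lambda-\zeta$, where $\lambda$ is a maximizer in (6.2) for $G^0_{x,a}$. The worst-case density is then proportional to $(\lambda-G^0_{x,a})_+^{k'-1}$, so the condition says that it does not suppress inputs near $w$.

Call $x^\dagger$ a *switching state* if it has two greedy actions $a_1,a_2$ for which the functionals $\psi\mapsto\psi[G^0_{x^\dagger,a_i}]$ have no common minimizer in $\mathcal P$.

**Theorem 4 (Bounded cost).** Let $\mathcal P$ be an $f_k$-ball, and let $f$ and $r$ be Lipschitz. Suppose that, for some $d$, every ball in $\mathbb W$ of radius $s\le1$ has $\mu_0$-mass at least $s^d/C$. Suppose also that there are $n$, $\zeta>0$ and a switching state that can be reached from every state in at most $n$ steps of $\to_\zeta$. Then $\Delta>0$ holds automatically, and $\rho(\beta)=O(1)$.

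In this setting the two robust values differ by $\Theta(\beta)$, yet one policy earns whichever applies, up to a constant.

### 6.3 Modeling Examples

In each example, a trader takes a position $a\in\{-1,1\}$ after seeing a signal $x$. She earns $a(x+z)$, where the shock $z$ has an uncertain law. We do not rescale rewards to $[0,1]$, since rescaling multiplies $\rho$ and $c^*$ by the same factor.

**Example 1 (All three regimes for one Wasserstein ball).** There is one state, and $z\in\{-1,0,1\}$. Let $\mathcal P=\{\psi:\psi[|z|]\le\delta\}$ with $0<\delta<1$. This is the Wasserstein ball around the point mass at zero. Fix the signal $x\in[0,\delta)$. Then $g_0=x-\delta$ and $g_\infty=0$.

Action $1$ cannot have positive slack. Any disguise therefore has $\nu(-1)=\delta$ and $\nu(0)=1-\delta$. Under a law $\psi$, action $-1$ has slack $2x-\delta+\psi[z]$. This is negative at $\psi=\nu$, so a disguise must make it positive. Its maximum is $2x$ over all of $\mathcal P$, and $2x-\delta$ over the laws dominated by $\nu$. Hence
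$$\rho(\beta)=\begin{cases}O(1),&x=0,\\ \Theta(\log\log\beta),&0<x\le\delta/2,\\ \Theta(\log\beta),&\delta/2<x<\delta.\end{cases}$$

Suppose instead that the game is played once and its reward is repeated forever, which violates Assumption 2. For $x>0$, the only CAA-optimal decision is $a=1$, and it is not CAU-optimal. The adaptation cost is then linear in $\beta$.

**Example 2 (Continuous and discrete signals).** The input is $(z,x')\in\{-1,1\}\times[-1,1]$, where $x'$ is the next signal. Let $\mathcal P$ be the $f_2$-ball around the uniform law, with $y_0=\sqrt{2\delta}<1/2$. Any two laws in $\mathcal P$ are within total variation distance $y_0$, so Assumption 2 holds.

Here $h_0(x)=|x|$. The unique worst-case density for action $a$ is
$$1-y_0\,\frac{az+|x'|-1/2}{\sqrt{13/12}}\ \ge\ \frac14.$$
Thus $0$ is a switching state that is accessible in one step, and Theorem 4 gives $\rho(\beta)=O(1)$.

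Now restrict the signal to two values $\pm x$, with $0<x<y_0$, and keep the center uniform. By symmetry, every $h_c$ is constant, and $\Delta=y_0-x$. At the state $x$, equality $g_c=g_0$ with $c>0$ forces $\nu$ and $\psi_1$ in (3.1) to be the worst-case law for action $1$, under which $z$ has mean $-y_0$. Optimizing over the mean $y$ used against action $-1$ gives
$$\lim_{\beta\to\infty}\frac{\rho(\beta)}{\log\beta}=c^*=\max_{-y_0<y\le y_0}\frac{y+2x-y_0}{\mathrm{kl}\big(\frac{1+y}2,\frac{1-y_0}2\big)}>0,$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. Discretizing the state can therefore turn a bounded cost into a logarithmic one.

**Example 3 (Intermediate orders).** Let $z\in\{-1,1\}$ have any mean in $[-y_0,y_0]$, where $0<y_0<1$. Let the next signal be independent of $z$, with a fixed law $\mu$ on $[0,1]$. Then $g_c-g_0=\int\Psi_x(c)\,\mu(dx)$, where $\Psi_x(c)$ is $V_c-V_0$ for the one-period game with signal $x$.

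We have $0\le\Psi_x(c)\le c\log2$ by (A.2). Using the worst-case laws in (3.1), with $\nu=\psi_1$, shows that $\Psi_x(c)=0$ for $x\ge Cc$. For $c\le1$, the argument for (D.2) gives $\Psi_x(c)\ge\Psi_0(c)-2x\ge c/C-2x$. After enlarging $C$,
$$\frac cC\,\mu[0,c/C]\le g_c-g_0\le c\,\mu[0,Cc].$$
Take $\mu[0,s]=\exp(1-s^{-p})$ with $p>1$. Then $\log(1/(g_c-g_0))=\Theta(c^{-p})$ as $c\downarrow0$, and Corollary 1 gives
$$\rho(\beta)=\Theta\big((\log\beta)^{1-1/p}\big).$$

## A Proofs for Section 3

We use two devices throughout the appendices.

*Discounting.* Let $N$ be independent of the play, with $P(N>t)=\alpha^t$ for $t\ge0$. Then $EN=\beta$ and $v(\pi,\gamma)=E\sum_{t<N}r_t$.

*Selections.* For continuous $h$, the map $x\mapsto r(x,\cdot,\cdot)+h(f(x,\cdot,\cdot))$ is uniformly continuous in the supremum norm. Every one-period objective below is 1-Lipschitz in this function. At an arbitrarily small loss, near-optimal decisions can therefore be chosen constant on the cells of a finite Borel partition of $\mathbb X$.

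### A.1 Proof of Proposition 1

The functional $V_c$ is nondecreasing in $G$ and in $c$, and it commutes with adding constants. It also satisfies
$$V_c(G)-V_c(G')\le\max_{a,\,\psi\in\mathcal P}\psi[G_a-G'_a].\tag{A.1}$$
In particular, $\mathcal T_c$ maps $C(\mathbb X)$ to itself and is nonexpansive.

Let $0\le c<c'<\infty$, and let $\bar\psi$ be the uniform average of the $\psi_a$. Replace $\nu$ in (3.1) by $(c/c')\nu+(1-c/c')\bar\psi$. Since KL is convex and $\mathrm{KL}(\psi_a\|\bar\psi)\le\log|\mathbb A|$, we obtain
$$V_{c'}(G)\le V_c(G)+(c'-c)\log|\mathbb A|.\tag{A.2}$$
Pinsker's inequality gives
$$\nu[G_a]-\psi_a[G_a]\le\mathrm{sp}(G)\sqrt{\mathrm{KL}(\psi_a\|\nu)/2}\le c\,\mathrm{KL}(\psi_a\|\nu)+\frac{\mathrm{sp}(G)^2}{8c}.$$
Hence
$$V_\infty(G)\le V_c(G)+\mathrm{sp}(G)^2/(8c).\tag{A.3}$$

Define $\mathcal Mh(x)=\max_{a,\psi}\psi[h(f(x,a,\cdot))]$. Iterating (A.1) gives $\mathcal T_c^mh-\mathcal T_c^mh'\le\mathcal M^m(h-h')$. Also, $\mathcal M^mh(x)$ is the supremum of $E\,h(X_m)$ over all pairs $(\pi,\gamma)$ started at $x$. Assumption 2 therefore yields
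$$\mathrm{sp}(\mathcal T_c^mh-\mathcal T_c^mh')\le\max\mathcal M^m(h-h')+\max\mathcal M^m(h'-h)\le(1-\kappa)\,\mathrm{sp}(h-h').\tag{A.4}$$
So $\mathcal T_c^m$ has a unique fixed point in $C(\mathbb X)$ modulo constants. By uniqueness, $\mathcal T_c$ fixes it too. This gives $(g_c,h_c)$.

Since $0\le\mathcal T_c^m0\le m$, (A.4) gives $\mathrm{sp}(h_c)\le(1-\kappa)\mathrm{sp}(h_c)+m$. Thus $h_c\le S$. In the same way, (A.2) and (A.4) give
$$\kappa\,\mathrm{sp}(h_{c'}-h_c)\le m(c'-c)\log|\mathbb A|.$$
Both functions have minimum zero, so the supremum norm of their difference is at most its span.

Nonexpansiveness gives $\mathcal T_c^nh/n\to g_c$ for every $h$. Together with monotonicity, this implies the comparison principle
$$\min(\mathcal T_c^nh-h)\le ng_c\le\max(\mathcal T_c^nh-h).\tag{A.5}$$
Taking $h=0$ shows that $g_c\in[0,1]$. Taking $h=h_c$ and using (A.2) and (A.3) gives the other bounds on the gains.

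For part 4, let $c\in\{0,\infty\}$ and $\epsilon>0$. In the corresponding game, the controller can keep the conditional mean of $r_t+h_c(X_{t+1})-h_c(X_t)$ above $g_c-\epsilon$. The adversary can keep it below $g_c+\epsilon$. Sum over $t<N$ and let $\epsilon\downarrow0$. ∎

### A.2 Proof of Lemma 1

Fix $G$ with values in $[0,D]$ and write $V=V_c(G)$. The functions
$$F_a(\psi,\nu)=\psi_a[G_a]+c\,\mathrm{KL}(\psi_a\|\nu)$$
are convex on the nonempty convex set where all of them are finite. The vectors that dominate some $(F_a(\psi,\nu))_a$ form a convex set. It is disjoint from the open orthant $\{y:\max_ay_a<V\}$. Separating the two gives a distribution $\phi'$ with $\sum_a\phi'(a)F_a\ge V$ wherever all $F_a$ are finite.

Let $\phi=(1-s)\phi'+s/|\mathbb A|$. Since $F_a\ge0$ and $V\le D$, we have $\sum_a\phi(a)F_a\ge V-sD$. Take $\nu=\sum_a\phi(a)\psi_a\in\mathcal P$, for which all the divergences are finite. This gives
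$$\sum_a\phi(a)\psi_a[G_a]+c\,I(A;W)\ge V-sD\qquad\text{for all }(\psi_a).\tag{A.6}$$
Letting $s\downarrow0$ proves one inequality in (3.2). The other follows from $I(A;W)\le\sum_a\phi(a)\mathrm{KL}(\psi_a\|\nu)$, which holds for all $\phi$ and $\nu$.

Let $\mathcal E$ be the convex set of positive continuous functions $Q=(Q_a)$ with $\sum_a\phi(a)Q_a\equiv1$. We claim that
$$I(A;W)\le\sup_{Q\in\mathcal E}\sum_a\phi(a)\psi_a[\log Q_a].$$
Let $\nu$ again be the mixture. By concavity of the logarithm, the measurable choice $Q_a=(1-t)\,d\psi_a/d\nu+t$ achieves at least $(1-t)I(A;W)$. It is bounded above and away from zero. Approximate it $\nu$-almost everywhere by continuous functions with the same bounds, renormalize, and let $t\downarrow0$. This proves the claim.

The expression $\sum_a\phi(a)\psi_a[G_a+c\log Q_a]$ is continuous and affine on the compact convex set $\mathcal P^{\mathbb A}$. It is continuous and concave on $\mathcal E$. By Sion's theorem [23] and (A.6), some $Q\in\mathcal E$ makes it at least $V-2sD$ for all $(\psi_a)$.

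Replace $Q$ by $(1-s)Q+s$. This loses at most $-c\log(1-s)\le2sc$ and ensures $s\le Q\le|\mathbb A|/s$. Finally, apply the construction on a finite partition of $\mathbb X$ fine enough to lose at most a further $2sD$. ∎

### A.3 A Summation Identity

Let $\ell_0=0,\ell_1,\dots,\ell_n$ be real numbers, and let $M_i=\max_{t\le i}\ell_t$. For every function $p$,
$$\sum_{i<n}p(M_i)(\ell_{i+1}-\ell_i)=\sum_{i<n}p(M_i)(M_{i+1}-M_i)-p(M_n)(M_n-\ell_n).\tag{A.7}$$
Indeed, either $M_{i+1}=M_i$ or $M_{i+1}=\ell_{i+1}$. In both cases
$$p(M_i)(M_{i+1}-\ell_{i+1})=p(M_{i+1})(M_{i+1}-\ell_{i+1}),$$
so the difference of the two sums telescopes.

## B Proof of Theorem 1

Constants in this appendix may depend on $\theta$, but not on $b$. Put $B=\log(|\mathbb A|/s_0)$, so that $|\log Q_j|\le\theta j+B$.

### B.1 Aware Adversaries

Let $h^{(t)}$ be $h_\infty$, $h_{c_j}$ or $h_0$, according to whether period $t$ is spent trusting, testing at level $j$, or protecting. Against any $\gamma\in\Gamma$,
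$$E[g_0-r_t\mid H_t]\le E\big[y_t+h^{(t)}(X_{t+1})-h^{(t)}(X_t)\mid H_t\big].$$
In a trust period this is an identity. In a test period it follows from (3.5), because $g_{c_j}=g_0+2\eta_j$. In a protected period it follows from the equation for $h_0$. All charges are bounded, since $j\le L$. Consequently,
$$\beta g_0-v(\pi,\gamma)\le E\sum_{t<N}\big[y_t+h^{(t)}(X_{t+1})-h^{(t)}(X_t)\big].\tag{B.1}$$

We bound this sum along every path. Prices only decrease within a test phase. By Proposition 1, the $h$-terms over any initial segment of a cycle therefore sum to at most $S_1$. The charges in a trust phase sum to at most $K_0+D$. A cycle that is followed by another cycle thus contributes at most
$$K_0+D-K+S_1=0.$$
The last cycle contributes at most $K$ plus a partial sum of its test charges. The protected periods contribute at most $S$.

Number the periods of a test phase from zero, and let $\ell_i,M_i,j_i$ be the values at the start of period $i$. By (A.7),
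$$\sum_{i<n}y_i\le\sum_{i<n}c_{j_i}(M_{i+1}-M_i).\tag{B.2}$$
If $z\in[M_i,M_{i+1}]$, then $z\le(1+\theta)j_i+B+1$. It follows that
$$c_{j_i}\le\mathsf c\Big(\frac{\theta}{1+\theta}(z-B-1)_+\Big),\qquad M_n\le(1+\theta)L+B+1.$$
Integrating over $z$ bounds (B.2) by $(B+1)\bar c+\frac{1+\theta}{\theta}\Lambda(\theta L)$. Proposition 1(4), (3.3) and (B.1) now give the bound on $R$.

### B.2 Unaware Adversaries

Fix $\gamma\in\overline\Gamma$, and count phases in the process run forever.

*Trust phases.* Given $H_t$, the charge has mean at most $-\Delta/2$ and lies in an interval of length $D$. By Hoeffding's lemma, $\exp(4\Delta D^{-2}\sum y_t)$ is a supermartingale during the phase. By Ville's inequality, the phase ends with conditional probability at most $e^{-4}$. The expected number of test phases is therefore at most one, and the expected number of trust phases is at most two.

*Test phases.* Given $H_t$, the action and input are independent. By (3.4), $e^\ell$ is a martingale during the phase. Conditionally on the start of the phase, level $j$ is used with probability at most $e^{-j}$. Protection is triggered with probability at most $e^{-L}=b/\beta$.

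The periods spent at level $j$ are consecutive. In each of them, Jensen's inequality gives $E[y_t\mid H_t]\le-\eta_j$. When the level is entered, the charges of the phase sum to at most $\bar c(j+1)$, by (B.2). Up to and including the last period at that level, the sum is at least $-K-\bar c(\theta j+B)-1$.

Optional stopping now bounds the expected time at level $j$, given that it is entered, by $C(j+1)/\eta_j$. The expected length of a test phase is thus at most
$$C\sum_{j\ge0}(j+1)e^{-(1-\theta)j}<\infty.$$

*Total.* Split $\beta g_\infty-v(\pi,\gamma)=E\sum_{t<N}(g_\infty-r_t)$ by phase. Test periods contribute at most $C$. Protected periods contribute at most $\beta\cdot b/\beta=b$. By the choice of $\phi_\infty$ and telescoping within each phase, trust periods contribute at most $\Delta/2+2S$. Proposition 1(4) gives $\overline R\le b+C$. ∎

## C Proof of Theorem 2

Fix $\pi$ and $b$. In this appendix, let $z_0=\log b$ and $c_j=\mathsf c(z_0+j)$. Choose laws in $\mathcal P$, piecewise constant in $x$, such that for all $x$, $a$ and $j$,
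$$\psi^j_{x,a}[G^{c_j}_{x,a}]+c_j\mathrm{KL}(\psi^j_{x,a}\|\nu^j_x)\le g_0+\frac{\eta e^{-j}}b+h_{c_j}(x)+\frac1\beta,\tag{C.1}$$
$$\nu^\infty_x[G^\infty_{x,a}]\le g_\infty+h_\infty(x)+\frac1\beta.\tag{C.2}$$
Since $c_j>0$, we have $\psi^j_{x,a}\ll\nu^j_x$. Fix finite Borel versions of these countably many densities.

Define functions of the history by $Z_0=1$ and
$$\ell_t=-\log Z_t,\qquad M_t=\max_{i\le t}\ell_i,\qquad j_t=\lceil M_t\rceil,$$
$$q_t=\frac{d\psi_t}{d\nu_t}(W_t),\qquad Z_{t+1}=\min\{1,Z_t/q_t\}.$$
Here $\psi_t=\psi^{j_t}_{X_t,A_t}$ and $\nu_t=\nu^{j_t}_{X_t}$, and $Z_t/0=\infty$. Note that $e^{-j_t}\le Z_t\le1$. Let $I_t=\mathrm{KL}(\psi_t\|\nu_t)$, and let $d_t$ be the total variation distance between $\psi_t$ and $\nu_t$.

### C.1 The Two Adversaries

The aware adversary draws $W_t$ from $\psi_t$. Let $E$ denote expectation under this adversary and $\pi$. Sum (C.1) over $t<N$. The prices are nonincreasing, so the $h$-terms contribute at most $S_1$ in absolute value. With Proposition 1(4), this gives
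$$R(\pi)\ge E\sum_{t<N}\Big[c_{j_t}I_t-\frac{\eta Z_t}b\Big]-C.\tag{C.3}$$

The unaware adversary has a private flag, which is initially active. While active, it draws $W_t$ from $\nu_t$. After the period, it remains active with probability $\min\{1,q_t/Z_t\}$. Once inactive, it always uses $\nu^\infty_{X_t}$.

Given $H_t$, the flag is independent of $A_t$. Averaging over it yields a mixture of $\nu_t$ and $\nu^\infty_{X_t}$ whose weights depend only on $H_t$. As $\mathcal P$ is convex, the same law of play is induced by a member of $\overline\Gamma$.

Let $\overline E$ denote expectation under this adversary. For every bounded measurable $\Phi$,
$$\overline E\big[\Phi(H_t,A_t)\mathbf 1\{\text{active at }t\}\big]=E\big[Z_t\Phi(H_t,A_t)\big].\tag{C.4}$$
This follows by induction from
$$Z_t\min\{1,q_t/Z_t\}\,\nu_t(dw)=\min\{Z_t,q_t\}\,\nu_t(dw)=Z_{t+1}\,\psi_t(dw).$$

In an active period, (C.1) gives
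$$\nu_t[G^{c_{j_t}}_{X_t,A_t}]\le g_0+\eta+h_{c_{j_t}}(X_t)+1/\beta+Dd_t.$$
In an inactive period, use (C.2). The $h$-terms again total at most $S_1$. Since $g_\infty-g_0=4\eta$, summing and applying (C.4) yields
$$\overline R(\pi)\ge E\sum_{t<N}Z_t(3\eta-Dd_t)-C\ge E\sum_{t<N}Z_t\Big(2\eta-\frac{D^2d_t^2}{4\eta}\Big)-C.\tag{C.5}$$

### C.2 Imitation Has Bounded Cost

Let $Y_t=1/q_t$. Under $E$, conditionally on $(H_t,A_t)$, the mean of $Y_t$ is at most one and the mean of $(1-Y_t)_+$ is $d_t$.

Put $U(z)=z-z\log z$ on $(0,1]$, and $U(z)=1$ for $z\ge1$. For $0<z\le1$ and $y>0$,
$$U(zy)\le U(z)+z\log(1/z)\,(y-1)-\tfrac z2(1-y)_+^2.$$
For $y\ge1$, this is the tangent bound for the concave function $U$. For $y<1$, it follows from $y\log y-y+1\ge(1-y)^2/2$.

Since $U(Z_{t+1})=U(Z_tY_t)$, we get $EU(Z_{t+1})\le EU(Z_t)-\frac12E[Z_td_t^2]$. As $0\le U\le1$,
$$E\sum_{t\ge0}Z_td_t^2\le2.$$
Combining this with (C.3) and (C.5) gives
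$$R(\pi)+\frac{\overline R(\pi)}b\ge E\sum_{t<N}\Big[c_{j_t}I_t+\frac{\eta Z_t}b\Big]-C.\tag{C.6}$$

### C.3 The Cost of Evidence

The function $F(z)=z-\log z$ is minimized at $1$, so $F(Z_{t+1})\le F(Z_tY_t)$. Hence
$$E[F(Z_{t+1})-F(Z_t)\mid H_t,A_t]\le I_t.\tag{C.7}$$
The positive part of this increment has conditional mean at most $I_t+2$, and $c_{j_t}I_t\le D+1$ by (C.1). We may therefore multiply (C.7) by $c_{j_t}$ and take expectations of finite sums.

Fix $T$. The weights $c_{j_t}$ are nonincreasing and at most $\bar c$, so summation by parts gives
$$\sum_{t<T}c_{j_t}(Z_{t+1}-Z_t)\ge-\bar c.$$
Next apply (A.7) to the nonincreasing function $p(z)=\mathsf c(z_0+\lceil z\rceil)$:
$$\begin{aligned}\sum_{t<T}c_{j_t}(\ell_{t+1}-\ell_t)&\ge\int_0^{M_T}p(z)\,dz-p(M_T)(M_T-\ell_T)\\&\ge\int_0^{\ell_T}p(z)\,dz\ \ge\ \Lambda(z_0+\ell_T)-\Lambda(z_0)-\bar c.\end{aligned}$$
Together with (C.7), these bounds give
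$$E\sum_{t<T}c_{j_t}I_t\ge E\Lambda(z_0+\ell_T)-\Lambda(z_0)-2\bar c.$$

Average over the independent time $T=N-1$. Since $E\sum_{t<N}Z_t=\beta EZ_{N-1}$, inequality (C.6) becomes
$$R(\pi)+\frac{\overline R(\pi)}b\ge E\big[\Lambda(z_0+\ell_T)+\eta\beta e^{-z_0-\ell_T}\big]-J(b)-C.$$
The function $\Lambda$ is nondecreasing and $\bar c$-Lipschitz. For every $z\ge0$, it follows that
$$\Lambda(z)+\eta\beta e^{-z}\ge\Lambda(\log\beta)-\sup_{u\ge0}(\bar cu-\eta e^u)_+\ge J(\beta)-C.$$
This proves the theorem. ∎

## D Proofs for Section 6

### D.1 Regularity of the Standard Ambiguity Sets

For polytopes, (6.1) is Hoffman's bound [24]: the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. A Wasserstein ball on a finite set is the projection of a polytope of couplings, so it is a polytope.

An $f_k$-ball with rational $k$ is semialgebraic. Let $\delta_E$ be the least divergence among laws that vanish on $E$. If $\delta<\delta_E$, then $\mathcal P_E$ is empty.

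Suppose $\delta>\delta_E$. It suffices to treat small $\psi(E)$. Conditioning $\psi$ on $E^c$ moves it by $O(\psi(E))$. Since $f_k$ is Lipschitz on bounded intervals, this increases the divergence by $O(\psi(E))$. Mixing in a weight $O(\psi(E))$ of a law attaining $\delta_E$ restores feasibility. Thus (6.1) holds whenever $\delta$ avoids the finitely many values $\delta_E$.

### D.2 Proof of Theorem 3

**Lemma 2.** In a finite model with regular $\mathcal P$, the following hold for suitable constants $\sigma_0,M>0$ and all sufficiently small $c>0$.

- (a) If there is a dominated disguise, then $g_c=g_0$.
- (b) If there is a disguise, then $g_c-g_0\le e^{-\sigma_0/c}$.
- (c) If there is no disguise, then $g_c-g_0\ge c^M$.
- (d) If there is no dominated disguise, then $g_c-g_0\ge e^{-M/c}$.

The theorem follows from this lemma and Corollary 1. Part (c) makes $J$ bounded, and part (a) gives $c^*>0$. In the remaining case, (b) and (d) give $\log(1/(g_c-g_0))=\Theta(1/c)$ as $c\downarrow0$. Since $\int_0^1\min\{L,1/c\}\,dc=1+\log L$ for $L\ge1$, we get $J(\beta)=\Theta(\log\log\beta)$.

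*Proof of (a).* Insert the disguise into (3.1). All the divergences are finite, and they vanish whenever the slack does. For small $c$, therefore, $\mathcal T_ch\le g_0+h$. Apply (A.5).

*Proof of (b).* Let $\sigma_0>0$ be a lower bound on the positive slacks, and put $t=|\mathbb A|e^{-\sigma_0/c}$, which is at most $1/2$ for small $c$. In (3.1), use the laws $\psi_{x,a}$ and announce
$$(1-t)\nu_x+\frac t{|\mathbb A|}\sum_a\psi_{x,a}.$$
An action with positive slack incurs a penalty of at most $c\log(|\mathbb A|/t)=\sigma_0$. An action with zero slack incurs at most $-c\log(1-t)\le2ct$. By (A.5), $g_c-g_0\le2ct\le e^{-\sigma_0/c}$ for small $c$.

*Proof of (c) and (d).* We round solutions of the priced equation to a disguise. Put $\omega(c)=\log(1/c)$ for (c), and $\omega(c)=1/c$ for (d). If the asserted bound fails, there are $c_n\downarrow0$ with $g_{c_n}-g_0\le e^{-n\omega(c_n)}$.

Call a sequence $z_n$ *negligible* if, for every $K$, eventually $|z_n|\le e^{-K\omega(c_n)}$. Call it *visible* if, for some $K$, eventually $z_n\ge e^{-K\omega(c_n)}$. Every nonnegative sequence has a subsequence of one of these kinds. Negligibility is preserved by sums, by positive powers of the absolute value, and by division by $c_n$. A negligible sequence is of smaller order than any visible one. By construction, $g_{c_n}-g_0$ is negligible.

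Let $\nu^n_x,\psi^n_{x,a}$ attain $V_{c_n}(G_x^{c_n})$. They exist by compactness and lower semicontinuity. Then
$$\sigma_n(x,a):=g_{c_n}+h_{c_n}(x)-\psi^n_{x,a}[G^{c_n}_{x,a}]\ \ge\ c_n\mathrm{KL}(\psi^n_{x,a}\|\nu^n_x).\tag{D.1}$$
Pass to a subsequence along which each $\sigma_n(x,a)$ and each $\nu^n_x(w)$ is negligible or visible. Let $\mathcal I$ be the set of pairs $(x,a)$ with $\sigma_n(x,a)$ negligible. Let $E_x$ be the set of inputs $w$ with $\nu^n_x(w)$ negligible.

For $(x,a)\in\mathcal I$, (D.1) and Pinsker's inequality show that $\psi^n_{x,a}-\nu^n_x$ is negligible. Hence the function
$$F(h,\nu)=\sum_{(x,a)\in\mathcal I}\Big|g_0+h(x)-\nu_x\big[r(x,a,\cdot)+h(f(x,a,\cdot))\big]\Big|+\sum_x\nu_x(E_x)$$
is negligible along $(h_{c_n},\nu^n)$.

This function is continuous and semialgebraic on the compact semialgebraic set $[0,S]^{\mathbb X}\times\mathcal P^{\mathbb X}$. By compactness, it has a zero. The Łojasiewicz inequality [25, Corollary 2.6.7] then provides constants $C,q>0$ with
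$$\operatorname{dist}\big(\cdot\,,F^{-1}(0)\big)^q\le CF.$$
So there are zeros $(\tilde h^n,\tilde\nu^n)$ of $F$ at negligible distance from $(h_{c_n},\nu^n)$.

Take $\tilde h^n$ and $\tilde\nu^n$ as the first two components of a disguise. Use the law $\tilde\nu^n_x$ for pairs in $\mathcal I$, and $\psi^n_{x,a}$ for all other pairs. The former have slack zero. The latter have slack $(1+o(1))\sigma_n(x,a)>0$. For large $n$ this is a disguise, which proves (c).

For (d), fix $(x,a)\notin\mathcal I$. The variational formula for KL gives
$$t\,\psi(E)\le\mathrm{KL}(\psi\|\nu)+(e^t-1)\nu(E).$$
Take $t=K/c_n$ and use (D.1) to obtain
$$K\psi^n_{x,a}(E_x)\le\sigma_n(x,a)+c_ne^{K/c_n}\nu^n_x(E_x).$$
Because $\omega(c)=1/c$, the last term is negligible for every fixed $K$. Thus $\psi^n_{x,a}(E_x)=o(\sigma_n(x,a))$.

The set $\mathcal P_{E_x}$ contains $\tilde\nu^n_x$, so it is nonempty. By (6.1), we can move $\psi^n_{x,a}$ into it by a perturbation of size $o(\sigma_n(x,a))$. The slack remains positive.

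Finally, $\tilde\nu^n_x(w)>0$ for all $w\notin E_x$ and large $n$, since $\nu^n_x(w)$ is visible. The modified disguise is therefore dominated, which proves (d). ∎

### D.3 Proof of Theorem 4

We show that $g_c-g_0\ge c^M$ for some $M$ and all small $c$. This implies $\Delta>0$, and Corollary 1(3) then bounds $\rho$. Constants below do not depend on $c\in(0,1]$.

*Regularity.* By (A.1) and the Lipschitz assumptions, $\mathcal T_0^i0$ is $C^i$-Lipschitz. By (A.4),
$$|h_0(x)-h_0(x')|\le C^i\operatorname{dist}(x,x')+S(1-\kappa)^{\lfloor i/m\rfloor}.$$
Choosing $i$ to be a small multiple of $\log(1/\operatorname{dist}(x,x'))$ shows that $h_0$ is Hölder with some exponent $\vartheta\in(0,1]$.

Define $\xi_i=\mathcal T_c^ih_0-h_0-ig_0$. By (A.1), the functions $\xi_0,\dots,\xi_{n+1}$ are $\vartheta$-Hölder, uniformly in $c$. Since $\mathcal T_ch_0\ge h_0+g_0$, we also have $0=\xi_0\le\xi_1\le\cdots$.

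*Gain at the switching state.* Write $G=G^0_{x^\dagger}$. For the greedy actions $a_1,a_2$, the differences $\psi[G_{a_i}]-V_0(G)$ are nonnegative on $\mathcal P$. Therefore
$$\xi_1(x^\dagger)\ge c\min_{\nu,\psi_1,\psi_2\in\mathcal P}\ \max_{i=1,2}\big\{\psi_i[G_{a_i}]-V_0(G)+\mathrm{KL}(\psi_i\|\nu)\big\}\ge c/C.\tag{D.2}$$
The minimum is attained by lower semicontinuity. It is positive because a zero would give a common worst-case law.

*Propagation.* Suppose $x\to_\zeta y$ through $(a,w,\lambda)$. Suppose also that $\xi_i(y)\ge\epsilon$, where $i\le n$ and $0<\epsilon\le\min\{1,\zeta\}$. Now write $G=G^0_{x,a}$ and $\xi=\xi_i(f(x,a,\cdot))\ge0$.

On a ball $B$ around $w$ of radius $(\epsilon/C)^{1/\vartheta}$, both $\xi$ and $\lambda-G$ are at least $\epsilon/2$. Put
$$N_0=\|(\lambda-G)_+\|_{L^{k'}(\mu_0)},\qquad N_1=\|(\lambda-G-\xi)_+\|_{L^{k'}(\mu_0)}.$$
Then $N_0^{k'}-N_1^{k'}\ge\mu_0(B)(\epsilon/2)^{k'}$. Also $\lambda-\chi N_0\ge0$ and $\lambda\le N_0+D$, so $N_0\le D/(\chi-1)$.

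Since $\mathcal T_c\ge\mathcal T_0$ and $a$ is greedy, using the same $\lambda$ in (6.2) gives
$$\xi_{i+1}(x)\ge\min_{\psi\in\mathcal P}\psi[G+\xi]-\min_{\psi\in\mathcal P}\psi[G]\ge\chi(N_0-N_1)\ge\frac{N_0^{k'}-N_1^{k'}}{k'N_0^{k'-1}}\ge\frac{\epsilon^{k'+d/\vartheta}}C.$$

Start from (D.2) and apply this estimate backwards along a path of length at most $n$ from any state to $x^\dagger$. As $\xi_i$ is nondecreasing in $i$, we obtain $\min\xi_{n+1}\ge(n+1)c^M$ for some $M$ and all small $c$. The comparison principle (A.5) gives $g_c-g_0\ge c^M$. ∎
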